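# The Square-Root Limit of Linear Optimality Inequalities in Multi-Stage Stochastic Freight Procurement

Claude

*Autonomous unpublished manuscript*

Stochastic dual dynamic programming for freight procurement has recently been strengthened by optimality inequalities that embed an aggregated scenario tree in each stage problem. We determine how far such inequalities can be improved in the worst case. We allow any linear system in the state and in auxiliary variables, provided that consecutive stages satisfy the Bellman inequality on reachable states. With a fixed number of bids and $|\Xi|$ scenarios, cuts and trees together can always certify the optimal cost with $|\Xi|^{1/2}$ inequalities per stage, up to a factor polynomial in the size of the space-time network. We prove, without complexity assumptions, that the exponent $1/2$ is optimal. On explicit instances with three suppliers, one customer, one bid, and data of size polylogarithmic in $|\Xi|$, systems with $|\Xi|^{1/2-\varepsilon}$ inequalities per stage certify only a vanishing fraction of the optimal cost. The cost in these instances comes from a rare event. We also give a single-lane example without rare events. There, cuts and trees need size close to $|\Xi|^{1/2}$ to reach a small gap, while $O(\log|\Xi|)$ other inequalities per stage close the gap exactly.

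*Key words*: freight procurement, stochastic dual dynamic programming, optimality inequalities, extended formulations, lower bounds

## 1. Introduction

A shipper that signs capacity contracts before it knows its supplies and demands needs a plan, and it also needs evidence that the plan is nearly optimal. Simulation estimates the cost of a plan, but the evidence requires a lower bound on the cost of every other plan. Stochastic dual dynamic programming (SDDP) builds this bound stage by stage from linear descriptions of future cost. This paper asks how large those descriptions must be.

### 1.1. Background

The manuscript *Scalable Multi-Stage Stochastic Optimization for Freight Procurement in Transportation-Inventory Systems*, which we call the *source paper*, introduces the stochastic freight procurement and transportation-inventory management problem (SFPTMP). Its SDDP method attains small gaps on instances with up to $10^9$ scenarios.

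An important part of the method is a family of *optimality inequalities*. A Benders cut involves only the state and the future-cost variable. These inequalities also introduce auxiliary variables, which describe operations on a smaller scenario tree. Auxiliary variables can shrink a linear description exponentially, so a better choice of them might conceivably give compact bounds for every instance. We show that no choice does.

### 1.2. Contributions

We call a sequence of linear future-cost models linked by Bellman inequalities a *certificate* (Section 3.2). We prove three results.

1. For a fixed number of bids, cuts and approximate trees suffice for an exact certificate with $O(|\Xi|^{1/2})$ cuts or tree scenarios per stage (Theorem 1).
2. No linear inequalities in the state and auxiliary variables improve this exponent, even if only a small fraction of the optimal cost is to be certified (Theorem 2 and Corollary 1). This is our main result. The instances have three lanes, polynomially bounded integer data, and an exponentially small optimal cost.
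3. On particular instances, the inequalities of the source paper can be improved exponentially. This happens on a single lane with supplies and demands of at most four units per period (Theorem 3).

### 1.3. Outline

Section 2 reviews related work, and Section 3 defines the problem and its certificates. Sections 4, 5, and 6 present the three results. Section 7 concludes. The proofs are collected in Appendix A.

## 2. Literature Review

SDDP (Pereira and Pinto 1991) adds sampling and cut sharing to nested decomposition (Birge 1985). Lan (2022), Zhang and Sun (2022), and Leclère (2026) give iteration bounds that are exponential in the state dimension. The closest lower bound we know is due to Zhang and Sun. They construct convex problems with $T$ stages and state dimension $d$ on which their cutting-plane method needs on the order of $(T/\varepsilon)^{d/2-1}$ iterations. That argument concerns cuts in the state variables and does not restrict models with auxiliary variables. Theorem 3 shows that this distinction matters.

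A second line of work concerns computational hardness. The source paper proves that the SFPTMP is NP-hard. Dyer and Stougie (2006), Hanasusanto et al. (2016), and Buchheim (2026) study the #P-hardness of stochastic linear programs. Such results limit algorithms under complexity assumptions. Our bound is unconditional, permits arbitrary real coefficients, and gives the exact exponent in the number of scenarios.

Our tools come from extended formulations. Yannakakis (1991) related their size to nonnegative factorizations. Fiorini et al. (2015) obtained exponential bounds from the squared polynomials that we adapt here, and Braun et al. (2015) made these bounds robust to approximation using the rectangle lemma of Razborov (1992). Kaibel and Weltge (2015) proved a bound of $1.5^n$ for a polytope with $2^n$ vertices. Kwan et al. (2022) proved a bound of $N^{1-o(1)}$ for a polytope with $N$ vertices in dimension $N^{o(1)}$, using its exact zero pattern.

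We need a bound that is nearly linear, tolerates errors, and holds in polylogarithmic dimension. Lemma 3 supplies it through lopsided set disjointness. Its proof adapts the entropy arguments of Razborov (1992), Bar-Yossef et al. (2004), and Pătraşcu (2011). Extracting a separating linear program from the middle of a proof is also the idea behind feasible interpolation (Oliveira and Pudlák 2019). Our contribution is to force such a separation within a three-lane inventory system, from a certificate that need be accurate only on average.

## 3. Problem Description and Notation

Logarithms are to base two, $[n]=\{1,\dots,n\}$, and $z^+=\max\{z,0\}$. We write $H$ for entropy and $H_2$ for the binary entropy function.

### 3.1. The Model

We use the model of the source paper. One commodity moves from suppliers to customers. Each lane has a travel time and a standard rate, at which any volume can be sent. Each bid in a set $\mathcal B$ offers a schedule of shipments on one lane with a common capacity. In stage 0, the shipper accepts bids and chooses their capacities $y$ within given intervals, at cost $F^\top y$.

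The periods are grouped into stages $1,\dots,\bar p$. At the start of stage $p$, a stage scenario $\omega\in\Omega_p$ reveals the supplies and demands of that stage. It has probability $\varrho_\omega$, independently of other stages. The scenario set is $\Xi=\prod_p\Omega_p$.

In each period, a site has an inventory $u\ge0$, bounded by its yard capacity, and a backlog $v\ge 0$. Both are charged linearly. At a supplier, $u+v$ rises with supply and falls with departures. At a customer, the *net inventory* $u-v$ rises with arrivals and falls with demand. Shipments must arrive within the horizon. Costs are nonnegative and initial inventories fit in the yards, so shipping nothing is feasible. Let $\mathrm{OPT}$ be the minimum expected cost.

### 3.2. Certificates

As in the source paper, the state $\chi$ at the end of a stage consists of $y$, the inventories and backlogs, and the shipments in transit. Let $V_p(\chi)$ be the minimum expected cost after stage $p$. A decision in stage $p$ is *admissible* if it satisfies the constraints of that stage and leads to a state with finite $V_p$. A state is *reachable* if it occurs under some feasible policy. Define

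$$
(\mathsf T_p\Psi)(\chi)=\sum_{\omega\in\Omega_p}\varrho_\omega\inf\{\text{cost of stage }p+\Psi(\chi')\},
$$

where the infimum is over admissible decisions from $\chi$ under $\omega$, and $\chi'$ is the resulting state.

A *linear model of size $r$* is a system of $r$ linear inequalities and any number of linear equations. Its variables are $\chi$, a scalar $\eta$, and any number of auxiliary variables. It represents the function $\Psi(\chi)$ equal to the infimum of the feasible values of $\eta$.

DEFINITION 1. A *certificate of size $r$* is a sequence $\Psi_0,\dots,\Psi_{\bar p-1}$ of functions with linear models of size at most $r$ such that, with $\Psi_{\bar p}=0$,

$$
\Psi_{p-1}\le \mathsf T_p\Psi_p\quad\text{on reachable states},\qquad p=1,\dots,\bar p. \tag{1}
$$

Its lower bound is $\mathrm{LB}=\min\{F^\top y+\Psi_0(y)\}$, taken over the feasible decisions of stage 0.

Condition (1) says that each model is justified by the next one. Without it, one could simply assert the optimal value. Induction on (1) gives, for every $p$ and every feasible policy,

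$$
\Psi_p\le V_p\ \text{ on reachable states},\qquad
\mathrm{LB}\le \mathbb E\big[\text{cost of stages }0,\dots,p+\Psi_p(\chi_p)\big]. \tag{2}
$$

An *approximate tree* for stage $p$ partitions each later set $\Omega_k$ and replaces each part by its conditional mean. Its *bound* is the optimal value of the resulting linear program, viewed as a function of the state. The constraints of this program are the optimality inequalities of the source paper. They may include its feasibility inequalities, which we read, as in its Lemma 1, as counting only shipments already dispatched.

PROPOSITION 1. *Suppose that a run of the SDDP method of the source paper, with any of its enhancements, ends with $r$ inequalities in total in its future-cost models. Then there is a certificate of size $r$ whose lower bound is at least that of the run.*

## 4. A Square-Root Upper Bound

Early stages have few histories, which suits cuts. Late stages have few futures, which suits trees. Switching between the two in the middle gives the following result.

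THEOREM 1. *Every instance has a certificate with $\mathrm{LB}=\mathrm{OPT}$ in which each $\Psi_p$ is either the maximum of at most $2^{|\mathcal B|}|\Xi|^{1/2}$ affine cuts or the bound of one approximate tree with at most $|\Xi|^{1/2}$ scenarios.*

A tree needs a constant number of inequalities per scenario for each node and arc of the space-time network. Theorem 1 concerns the existence of a certificate and does not bound the time needed to find it.

## 5. A Lower Bound for All Linear Optimality Inequalities

For $q\ge3$, let $\kappa_q>1$ solve

$$
\kappa_q(1+2\log\kappa_q)=2q/5 .
$$

Since $\kappa_q\le q$, we have $\kappa_q\ge q/(7\log q)$.

THEOREM 2. *For all integers $n\ge2$ and $q\ge3$, there is an explicit instance with three suppliers, one customer, and one bid that has the following properties.*

*(i) It has $O(n^2q^2)$ periods and $2n+1$ stages. Each of the first $2n$ stages has $q$ equally likely scenarios, and the last has at most $6n^2q^2$. Unit costs are $0$ or $1$, and all other data are integers of size $O(n^4q^3)$.*

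*(ii) $\mathrm{OPT}>0$, and every certificate of size $r$ satisfies*

$$
\mathrm{LB}\le \frac{6n^4q^2\,(r+2)}{\kappa_q^{\,n}}\;\mathrm{OPT}.
$$

The required size is thus exponential in $n$ for every $q\ge3$. For large $q$, it matches the exponent in Theorem 1.

COROLLARY 1. *For every $\varepsilon\in(0,1/2)$, there is a $q$ such that the following holds on these instances for all large $n$. Every certificate of size at most $|\Xi|^{1/2-\varepsilon}$ has $\mathrm{LB}\le|\Xi|^{-\varepsilon/2}\,\mathrm{OPT}$.*

In the construction, the first $n$ stages reveal a word $a\in[q]^n$, and the next $n$ reveal a word $b\in[q]^n$. The cargo in transit after stage $n$ encodes a quadratic function of $b$. No further cost is needed if this function is nonnegative. A shipper that dispatches supply as it appears encodes a function that is negative only at $b=a$. A useful certificate must separate many of these $q^n$ functions from the nonnegative ones, and we show that auxiliary variables give little help in doing so.

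### 5.1. Quadratic Functions of a Word

Let $J=([n]\times[q])^2$ and $m=|J|=n^2q^2$. For $j=(i,\alpha,i',\alpha')\in J$ and $\theta\in\mathbb R^J$, put

$$
\phi_j(b)=\mathbf 1[b_i=\alpha,\ b_{i'}=\alpha'],\qquad g_\theta(b)=\sum_{j\in J}\theta_j\phi_j(b).
$$

Then $\sum_j\phi_j(b)=n^2$ for every $b$. Let $\iota$ be the indicator vector of the indices $(1,\alpha,1,\alpha)$. Let $\theta^a$ be the indicator vector of the indices $(i,\alpha,i,\alpha)$ with $\alpha\ne a_i$. Then $g_\iota=1$, and $g_{\theta^a}(b)$ is the Hamming distance between $a$ and $b$. Set

$$
D=800qn^2,\qquad C=6D,\qquad x^a=3D\mathbf 1+D\theta^a-\iota\in[0,C]^J .
$$

### 5.2. The Instance

Let $P=2m+nq$ and $R=2P+1$. The horizon has $4R+1$ periods. At every site, the holding cost is $0$ and the backlog cost is $1$. Table 1 gives the remaining site and lane data.

**Table 1** Sites and Lanes.

| Site | Initial inventory | Yard capacity | Travel time | Standard rate |
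|---|---|---|---|---|
| Supplier 1 | $C$ | $C$ | $2R+1$ | 0 |
| Supplier 2 | $0$ | $CR$ | 1 | 0 |
| Supplier 3 | $2CR$ | $2CR$ | 1 | 1 |
| Customer | $C$ | $C$ | – | – |

For $t\in[R]$, *slot* $t$ is the departure from supplier 1 in period $2t-1$. Its volume is $z_t$, and it arrives in period $\tau_t=2R+2t$. The only bid is on the lane of supplier 3. It is free of charge, has capacity $2C$, and has departures in periods $\tau_1,\dots,\tau_R$.

The first $2P$ slots form $P$ consecutive *pairs*, each occupying four periods. A pair with *late supply* $\sigma$ gives supplier 1 a supply of $C-\sigma$ in the period of its first slot and $\sigma$ in the period of its second. The *value* of a pair is the volume shipped in its second slot. The pairs are assigned to stages as follows.

1. Stage $i\in[n]$ draws $a_i$ uniformly from $[q]$. It contains a pair for each $j\in J$ with first index $i$. This pair has late supply $x^a_j$, which depends only on $a_i$. Its value is denoted by $x_j$.
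2. Stage $n+i$ draws $b_i$ uniformly from $[q]$. It contains a pair for each $\alpha\in[q]$, with late supply $C\,\mathbf 1[b_i=\alpha]$ and value $s_{i\alpha}$.
3. Stage $2n$ continues with a pair for each $j\in J$, with late supply $C$, value $w_j$, and first-slot volume $\bar w_j$. The stage ends with the two periods $2R-1$ and $2R$, the first of which is slot $R$.

An *audit* is an inequality $\sum_{t\in S}z_t\ge\beta$. We use the following list of $K=P+3m+2\le 6m$ audits:

$$
\text{total volume of the pair}\ge C\ \text{ for each pair},\qquad z_R\ge C, \tag{3}
$$

$$
\bar w_j+x_j\ge C,\quad \bar w_j+s_{i\alpha}\ge C,\quad \bar w_j+s_{i'\alpha'}\ge C\qquad \forall j=(i,\alpha,i',\alpha')\in J, \tag{4}
$$

$$
\sum_{j\in J}w_j\ge 3Dn^2. \tag{5}
$$

The last stage begins in period $2R+1$ and draws one audit $(S,\beta)$ uniformly from the list. In that period, supplier 2 receives $C|S|-\beta\ge0$ units. The demand in period $\tau_t$ is $2C$ if $t\in S$ and $C$ otherwise. There are no other supplies or demands. The *shortfall* of the audit is $(\beta-\sum_{t\in S}z_t)^+$.

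### 5.3. Cost Estimates

For $\|\theta\|_\infty\le3$, define a state $\chi(\theta)$ at the end of stage $n$ as follows. The bid is accepted, all inventories are at their initial levels, and there is no backlog. The only cargo in transit consists of the pairs $(C-x_j,x_j)$, where $x=3D\mathbf 1+D\theta$. The map $\theta\mapsto\chi(\theta)$ is affine.

LEMMA 1. *(i) Every state $\chi(\theta)$ is reachable, and*

$$
V_n(\chi(\theta))\le \frac DK\,\mathbb E_b\big[(-g_\theta(b))^+\big].
$$

*Some feasible policy reaches $\chi(\theta^a-\iota/D)$ at no cost under every word $a$.*

*(ii) $\mathrm{OPT}\ge q^{-n}/\big(K(2m+1)\big)$.*

### 5.4. From a Certificate to a Nonnegative Factorization

For a tuple $B=(B_1,\dots,B_n)$ of subsets of $[q]$, define

$$
h_B(b)=\Big(\sum_{i=1}^n\mathbf 1[b_i\in B_i]-1\Big)^2 .
$$

Given a certificate of size $r$, let $\mathcal D$ be the set of words that it detects:

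$$
\mathcal D=\{a\in[q]^n:\ \Psi_n(\chi(\theta^a-\iota/D))>0\}.
$$

LEMMA 2. *There is a matrix $M$, equal to a sum of at most $r+2$ nonnegative rank-one matrices, such that $|M(a,B)-h_B(a)|\le1/(400q)$ for all $a\in\mathcal D$ and all $B$.*

We test $M$ against two distributions of $(a,B)$. Under $\mu_0$, the word $a$ is uniform, and each $B_i$ is independently uniform among the sets that omit $a_i$. The distribution $\mu_1$ differs at one uniformly chosen index $i$, where $B_i$ is uniform among the sets that contain $a_i$. Thus $h_B(a)=1$ under $\mu_0$, and $h_B(a)=0$ under $\mu_1$.

LEMMA 3. *For every set $\mathcal X$ of words and every set $\mathcal Y$ of tuples,*

$$
\mu_0(\mathcal X\times\mathcal Y)-100q\,\mu_1(\mathcal X\times\mathcal Y)\le\kappa_q^{-n}.
$$

Lemmas 2 and 3 show that a small certificate detects few words. Lemma 1 then shows that its lower bound is small.

## 6. An Exponential Improvement on a Single Lane

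Theorem 2 leaves room for better inequalities on structured instances. Consider one supplier, one customer, and no bids. There are $2n$ stages of three periods each, and the travel time is $3n$. Both yards start empty and have capacity $5n$. Freight and holding are free, and the backlog cost is $2$.

Let $a_i$ and $b_i$, $i\in[n]$, be independent uniform signs. The supplies in stage $i$ are $(2+a_i,\,2-2a_i,\,1+a_i)$, and the demands in stage $n+i$ are $(1+b_i,\,2,\,2-b_i)$. There are no other supplies or demands. Each stage total is $5$, so only timing is uncertain. We have $|\Xi|=4^n$.

THEOREM 3. *In this instance, $\mathrm{OPT}=n$ and the following statements hold.*

*(i) Suppose that $\Psi_n$ in a certificate is the maximum of $N_c$ affine cuts and of the bounds of approximate trees with $N_t$ scenarios in total. Suppose that the cuts lie below $V_n$ on the convex hull of the reachable states, as Benders cuts do. If $\mathrm{LB}\ge(1-\varepsilon)\mathrm{OPT}$ with $0<\varepsilon\le1/4$, then*

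$$
N_c+N_t\ge\tfrac12\,|\Xi|^{(1-H_2(2\varepsilon))/2}.
$$

*(ii) There is a certificate of size $12n+1$ with $\mathrm{LB}=\mathrm{OPT}$.*

The certificate in (ii) uses separate variables for the expected backlog of each period whose arrivals are already fixed. This is the classical lead-time accounting of Karlin and Scarf (1958), written as a system of optimality inequalities.

## 7. Conclusions

For a fixed number of bids, the cuts and approximate trees of the source paper attain the best worst-case exponent, $1/2$, among all linear certificates. Other inequalities can still be exponentially smaller on particular instances.

These worst-case results are consistent with the small gaps reported in the source paper. Both of our examples use long travel times, and the instance of Theorem 2 has an optimal cost of order $q^{-n}$, up to polynomial factors. We do not know whether a superpolynomial bound for all linear certificates holds when the data and $1/\mathrm{OPT}$ are both polynomially bounded. Theorem 2 also does not cover nonlinear models or methods that add the observed history to the state.

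## References

Anonymous (n.d.) Scalable multi-stage stochastic optimization for freight procurement in transportation-inventory systems. Manuscript submitted to *Management Science*.

Bar-Yossef Z, Jayram TS, Kumar R, Sivakumar D (2004) An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* 68(4):702–732.

Birge JR (1985) Decomposition and partitioning methods for multistage stochastic linear programs. *Operations Research* 33(5):989–1007.

Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research* 40(3):756–772.

Buchheim C (2026) On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028.

Dyer M, Stougie L (2006) Computational complexity of stochastic programming problems. *Mathematical Programming* 106(3):423–432.

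Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2):17.

Hanasusanto GA, Kuhn D, Wiesemann W (2016) A comment on "Computational complexity of stochastic programming problems." *Mathematical Programming* 159:557–569.

Kaibel V, Weltge S (2015) A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53(2):397–401.

Karlin S, Scarf H (1958) Inventory models of the Arrow-Harris-Marschak type with time lag. *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press.

Kwan M, Sauermann L, Zhao Y (2022) Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society* 375. arXiv:2006.08836.

Lan G (2022) Complexity of stochastic dual dynamic programming. *Mathematical Programming* 191:717–754.

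Leclère V (2026) SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Oliveira MdO, Pudlák P (2019) Representations of monotone Boolean functions by linear programs. *ACM Transactions on Computation Theory* 11(4).

Pătraşcu M (2011) Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing* 40(3):827–847.

Pereira MV, Pinto LM (1991) Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming* 52:359–375.

Razborov AA (1992) On the distributional complexity of disjointness. *Theoretical Computer Science* 106(2):385–390.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3):441–466.

Zhang S, Sun XA (2022) Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming* 196:935–985.

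## Appendix A: Mathematical Proofs

### A.1. Proof of Proposition 1

A tree for stage $k$ has a *tail* at each later stage $p$, obtained by keeping its partitions of $\Omega_{p+1},\dots,\Omega_{\bar p}$. A tail has no more inequalities than the original tree. Let $\Psi_p$ be the maximum of the final model at stage $p$ and the bounds of the tails of all earlier trees. Joining these systems gives a model of size at most $r$, and $\Psi_0$ is unchanged.

We check (1) for each component of $\Psi_{p-1}$. The zero function satisfies it because costs and $\Psi_p$ are nonnegative. Each cut, including those from primal-dual lifting, comes from dual solutions of stage problems. These problems allow all admissible decisions and use a future-cost function no larger than $\Psi_p$. Weak duality places the cut below $\mathsf T_p\Psi_p$.

For a tree, fix a state. For each $\omega\in\Omega_p$, take an admissible decision and a feasible solution of the tail from the resulting state. Average these within each part of the partition of $\Omega_p$, using conditional probabilities. The constraints are linear and uncertainty enters only their right-hand sides. The averages are therefore feasible for the tree and have the same expected cost. This proves (1). □

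### A.2. Proof of Theorem 1

Fix a set of accepted bids. The remaining problem is a feasible and bounded linear program on the scenario tree. Write the decision at a node of stage $p$ as $\zeta$, its cost as $c_p^\top\zeta$, and its outgoing state as $G_p\zeta$. With incoming state $\chi$, write its constraints, including signs, as

$$
A_p\zeta+E_p\chi\ge d_\omega .
$$

Take optimal dual multipliers and divide those of each node $\nu$ by the probability of $\nu$. Call the results $\pi_\nu\ge0$. For a node $\nu$ of stage $p$ with children $\nu\omega$, define

$$
\ell_\nu(\chi)=\sum_{\omega\in\Omega_{p+1}}\varrho_\omega\Big[\pi_{\nu\omega}^\top(d_\omega-E_{p+1}\chi)+\ell_{\nu\omega}(0)\Big],
$$

with $\ell_\nu=0$ at the leaves. Dual feasibility at a node of stage $p\ge1$ reads $A_p^\top\pi_\nu=c_p+G_p^\top\nabla\ell_\nu$. If $\omega$ is the last stage scenario of $\nu$, every feasible decision there satisfies

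$$
c_p^\top\zeta+\ell_\nu(G_p\zeta)=\pi_\nu^\top A_p\zeta+\ell_\nu(0)\ge\pi_\nu^\top(d_\omega-E_p\chi)+\ell_\nu(0). \tag{A.1}
$$

By strong duality, the minimum of $F^\top y+\ell_{\rm root}(y)$ over the permitted capacities is the optimal cost for these bids.

Let $\Phi_p$ be the maximum of the functions $\ell_\nu$ over all nodes of stage $p$ and all sets of accepted bids. Averaging (A.1) over siblings gives $\Phi_{p-1}\le\mathsf T_p\Phi_p$. Hence the $\Phi_p$ form a certificate with $\mathrm{LB}=\mathrm{OPT}$, and $\Phi_p\le V_p$ on reachable states.

Let $p^*$ be the first stage with at least $|\Xi|^{1/2}$ nodes. Put $\Psi_p=\Phi_p$ for $p<p^*$ and $\Psi_p=V_p$ for $p\ge p^*$. Condition (1) and the equality $\mathrm{LB}=\mathrm{OPT}$ still hold. Before $p^*$, each stage has at most $2^{|\mathcal B|}|\Xi|^{1/2}$ cuts. From $p^*$ on, $V_p$ is the bound of the tree whose parts are singletons, and this tree has at most $|\Xi|^{1/2}$ scenarios. □

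### A.3. Proof of Lemma 1

*Part (i).* Suppose that supplier 1 starts a pair with inventory $C$, and that the pair has late supply $\sigma$. For any $z\in[0,C]$, it can ship $C-z$ and then $z$. Its inventory plus backlog is $C+z-\sigma\ge0$ after the first slot and $C$ after the second. So every value in $[0,C]$ can be attained, and values $z\le\sigma$ cost nothing. This produces every state $\chi(\theta)$. Taking $z=\sigma$ throughout produces $\chi(\theta^a-\iota/D)$ at no cost.

We now give a feasible continuation from $\chi(\theta)$. Choose

$$
s_{i\alpha}=C\,\mathbf 1[b_i=\alpha],\qquad w_j=x_j\phi_j(b),\qquad z_R=C .
$$

The word $b$ is known in stage $2n$, so these choices are nonanticipative. They cost nothing and satisfy (3) and (4). The shortfall of (5) is $D(-g_\theta(b))^+$.

In the last stage, let the customer enter each period $\tau_t$ with inventory $C$. If $t\notin S$, it ends that period with inventory $z_t\in[0,C]$. If $t\in S$, it lacks $C-z_t$ units. Supplier 2 covers these deficits while its stock lasts, and the remainder is backlogged. The total remainder is

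$$
\Big(\sum_{t\in S}(C-z_t)-(C|S|-\beta)\Big)^+ ,
$$

which is the shortfall of the audit. The contract shipment arriving in period $\tau_t+1$ clears the backlog and restores the inventory to $C$, using at most $2C$ units. The cost of the stage is therefore the shortfall. Audit (5) has probability $1/K$, which proves (i).

*Part (ii).* Consider any feasible policy. We first show that the last stage costs at least the shortfall of the drawn audit. The customer's net inventory never exceeds $C$. For $t\in S$, the arrivals from suppliers 2 and 3 in period $\tau_t$, plus the backlog in that period, are therefore at least $C-z_t$. Supplier 2 provides at most $C|S|-\beta$ in total. No contract shipment arrives in period $\tau_t$, so every other unit costs $1$. Summing over $S$ proves the claim.

Fix $a$ and $b$, and hence all decisions of the first $2n$ stages. Let $\Gamma$ be the backlog cost of supplier 1 in these stages. Let $\Delta$ be the total shortfall of the audits (3), and let $\Theta$ be $\Gamma$ plus the total shortfall of all $K$ audits. The conditional expected cost is at least $\Theta/K$.

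Supplier 1 has $C(P+1)$ units over the whole horizon. Applying (3) to all other pairs and to slot $R$ shows that each pair has total volume at most $C+\Delta$.

Next consider the $k$th pair, with late supply $\sigma$. By the period of its first slot, supplier 1 has had $C(k+1)-\sigma$ units, and it retains at most $C+\Gamma$ at the end of that period. It has thus shipped at least $Ck-\sigma-\Gamma$. Later pairs and slot $R$ carry at least $C(P-k+1)-\Delta$. The value of the pair is therefore at most $\sigma+\Gamma+\Delta\le\sigma+\Theta$.

The bound on pair volumes and (4) give the first inequality below, and the bound on values gives the second:

$$
w_j\le\min\{x_j,s_{i\alpha},s_{i'\alpha'}\}+\Theta\le x_j^a\phi_j(b)+2\Theta .
$$

If $b=a$, then $\sum_jx_j^a\phi_j(b)=3Dn^2-1$, and (5) yields

$$
3Dn^2-\Theta\le\sum_jw_j\le3Dn^2-1+2m\Theta .
$$

Thus $\Theta\ge1/(2m+1)$ on the event $b=a$, which has probability $q^{-n}$. □

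### A.4. Proof of Lemma 2

Extend $\chi(\theta)$ affinely to $\mathbb R^J$, and put $Q=\{\theta:\Psi_n(\chi(\theta))\le0\}$. Adding $\eta\le0$ to the model shows that $Q$ is the projection of a polyhedron defined by equations and at most $r+1$ inequalities. By (2) and Lemma 1(i),

$$
\|\theta\|_\infty\le3\ \text{ and }\ g_\theta\ge0\text{ on }[q]^n\quad\Longrightarrow\quad\theta\in Q. \tag{A.2}
$$

Expanding the square in $h_B$ gives $h_B=g_{\theta^B}$ for the following vector $\theta^B$. Start with the indicator of the indices having $\alpha\in B_i$ and $\alpha'\in B_{i'}$. Subtract $2$ at the indices $(i,\alpha,i,\alpha)$ with $\alpha\in B_i$, and add $\iota$. Then $\|\theta^B\|_\infty\le1$ and $0\le h_B\le n^2-1$. In particular, $\theta^B\in Q$.

Let $\delta=1/D$ and $a\in\mathcal D$. The point $\theta^a-\delta\iota$ lies outside the polyhedron $Q$. Choose an affine function $\ell_a=\ell_a(0)+\Lambda_a$, with $\Lambda_a$ linear, that is nonnegative on $Q$ and negative at this point. Since $\theta^a\in Q$, we have $\Lambda_a(\iota)>0$. Scale so that $\Lambda_a(\iota)=1$. Then

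$$
0\le\ell_a(\theta^a)<\delta .
$$

The points $0$ and $2\theta^a$ lie in $Q$, and $\ell_a(0)+\ell_a(2\theta^a)=2\ell_a(\theta^a)$. Hence $0\le\ell_a(0)\le2\delta$.

Now consider the two points

$$
\theta^a\pm n^{-2}\big(\theta^B-h_B(a)\iota\big).
$$

Their maximum norm is at most $2$. Their functions vanish at $b=a$. They are nonnegative at every other word, because the Hamming distance there is at least $1$ and $|h_B(b)-h_B(a)|\le n^2$. By (A.2), both points lie in $Q$, and so $|\Lambda_a(\theta^B)-h_B(a)|\le n^2\delta$. For $M(a,B)=\ell_a(\theta^B)$, we obtain

$$
|M(a,B)-h_B(a)|\le(n^2+2)\delta\le\frac1{400q}.
$$

By the affine form of Farkas' lemma, $\ell_a$ equals, on the polyhedron that projects to $Q$, a nonnegative constant plus a nonnegative combination of the inequality slacks. The coefficients depend only on $a$. For each $B$, choose one point of that polyhedron above $\theta^B$. Its slacks are nonnegative and depend only on $B$. This writes $M$ as a sum of at most $r+2$ nonnegative rank-one matrices. □

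### A.5. Proof of Lemma 3

Let $\mathcal R=\mathcal X\times\mathcal Y$. We may assume that $\mu_1(\mathcal R)<\mu_0(\mathcal R)/(100q)$, since otherwise the claim is immediate. Write $\mu_0(\mathcal R)=2^{-nL}$. It suffices to prove that $2^L\ge\kappa_q$.

*Entropy bounds.* Draw $(a,B)$ from $\mu_0$ conditioned on $\mathcal R$. This law is uniform on $q^n2^{n(q-1-L)}$ points. Since $H(B)\le nq$ and $H(a)\le n\log q$,

$$
H(a\mid B)\ge n(\log q-1-L),\qquad H(B\mid a)\ge n(q-1-L).
$$

Draw $i\in[n]$ uniformly and independently, and set $U=(i,a_{<i},B_{>i})$. Apply the chain rule to $a$ in increasing order and to $B$ in decreasing order. Removing conditions cannot decrease entropy, so

$$
H(a_i\mid U)\ge\log q-1-L,\qquad H(B_i\mid a_i,U)\ge q-1-L. \tag{A.3}
$$

*Product structure.* Compare the unconditioned law $\mu_0$, with an independent index $i$, to the law $\mu_1$, with its distinguished index $i$. The variable $U$ has the same law $\lambda$ in both. Given $U$, the three objects $(a_i,B_i)$, $a_{>i}$, and $B_{<i}$ are independent, and the last two have the same laws in both cases.

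For $\alpha\in[q]$, let $f_U(\alpha)$ be the probability over $a_{>i}$ that $a\in\mathcal X$ when $a_i=\alpha$. For $S\subseteq[q]$, let $g_U(S)$ be the probability over $B_{<i}$ that $B\in\mathcal Y$ when $B_i=S$. Then

$$
\mu_0(\mathcal R)=\frac1{q2^{q-1}}\sum_U\lambda(U)\sum_{(\alpha,S):\,\alpha\notin S}f_U(\alpha)g_U(S). \tag{A.4}
$$

The same formula with $\alpha\in S$ gives $\mu_1(\mathcal R)$. Under the conditioned law, which we use from now on, the probabilities of $(U,a_i,B_i)$ are proportional to the summands in (A.4).

*Letters that are usually omitted.* Define

$$
W_U=\Big\{\alpha:\ \sum_{S\ni\alpha}g_U(S)\le\tfrac1{11}\sum_Sg_U(S)\Big\}.
$$

For $\alpha\notin W_U$, we have $\sum_{S\not\ni\alpha}g_U(S)\le10\sum_{S\ni\alpha}g_U(S)$. Consequently,

$$
\Pr(a_i\notin W_U)\le\frac{10\,\mu_1(\mathcal R)}{\mu_0(\mathcal R)}<\frac1{10q}. \tag{A.5}
$$

Given $U$ and $a_i=\alpha\in W_U$, the set $B_i$ has law proportional to $g_U$ on the sets that omit $\alpha$. These sets carry at least $10/11$ of the total weight. Each other letter of $W_U$ therefore belongs to $B_i$ with probability at most $1/10$. Since $H_2(1/10)<1/2$, subadditivity bounds the conditional entropy of $B_i$ by $q-1-(|W_U|-1)/2$. When $a_i\notin W_U$, this entropy is at most $q-1$.

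Put $Z=(|W_U|-1)\mathbf 1[a_i\in W_U]$. The second inequality in (A.3) now gives $\mathbb EZ\le2L$.

*Conclusion.* Describe $a_i$ by first stating whether it lies in $W_U$. By (A.5), Jensen's inequality, and $q\ge3$,

$$
H(a_i\mid U)\le H_2\Big(\frac1{10q}\Big)+\frac{\log q}{10q}+\mathbb E\log(1+Z)\le\log\frac54+\log(1+2L).
$$

Here the first two terms are at most $0.22$ and $0.06$, while $\log(5/4)>0.32$. The first inequality in (A.3) yields $2^L(1+2L)\ge2q/5$, and hence $2^L\ge\kappa_q$. □

### A.6. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Part (i) follows from Section 5.2, and $\mathrm{OPT}>0$ follows from Lemma 1(ii).

Let $\gamma=|\mathcal D|/q^n$, and extend the matrix of Lemma 2 by zero rows outside $\mathcal D$. The word $a$ is uniform under both $\mu_0$ and $\mu_1$, so

$$
\mathbb E_{\mu_0}M-100q\,\mathbb E_{\mu_1}M\ge\gamma\Big(1-\frac1{400q}-\frac14\Big)\ge\frac\gamma2 .
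$$

All entries of $M$ are at most $n^2$. Each of its nonnegative rank-one terms can thus be written as $n^2f(a)g(B)$, with $f$ and $g$ taking values in $[0,1]$. The product $fg$ is an average of indicators of product sets, namely $\{f>s\}\times\{g>t\}$ for independent uniform $s,t\in[0,1]$. Lemma 3 gives

$$
\gamma\le 2n^2(r+2)\kappa_q^{-n}.
$$

Apply (2) at stage $n$ to the cost-free policy of Lemma 1(i). For $a\notin\mathcal D$, the value of $\Psi_n$ at the resulting state is at most zero. For $a\in\mathcal D$, it is at most $V_n\le q^{-n}/K$, because $g_{\theta^a-\iota/D}$ equals $-1/D$ at $a$ and is positive elsewhere. With Lemma 1(ii),

$$
\mathrm{LB}\le\frac{\gamma q^{-n}}K\le(2m+1)\gamma\,\mathrm{OPT}\le\frac{6n^4q^2(r+2)}{\kappa_q^{\,n}}\,\mathrm{OPT}. \qquad\square
$$

*Proof of Corollary 1.* Choose $q$ with $\kappa_q\ge q^{1-\varepsilon/2}$. Since $|\Xi|=Kq^{2n}$, we have $\kappa_q^n\ge(|\Xi|/K)^{1/2-\varepsilon/4}$. For $r\le|\Xi|^{1/2-\varepsilon}$, Theorem 2 bounds $\mathrm{LB}/\mathrm{OPT}$ by a polynomial in $n$ times $|\Xi|^{-3\varepsilon/4}$. This is at most $|\Xi|^{-\varepsilon/2}$ for large $n$. □

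### A.7. Proof of Theorem 3

For $x\in[-1,1]^n$, let $\chi(x)$ be the state after stage $n$ with empty yards, no backlog, and cargo $(2+x_i,\,2-2x_i,\,1+x_i)$ in transit from stage $i$. Shipping all supply immediately leads to $\chi(a)$. Every $\chi(x)$ therefore lies in the convex hull of the reachable states.

No later shipment can arrive within the horizon. From $\chi(x)$, the backlog cost in stage $n+i$ is

$$
2(b_i-1-x_i)^++2(b_i-1+x_i)^+ . \tag{A.6}
$$

Its expectation is $|x_i|$, so $V_n(\chi(x))=\|x\|_1$. Immediate shipment maximizes cumulative arrivals in every period and incurs no other cost. It is therefore optimal, and $\mathrm{OPT}=n$.

*Part (i).* By (2), $\Psi_n(\chi(a))$ is at most $n$ and has mean at least $(1-\varepsilon)n$. By Markov's inequality, it exceeds $(1-2\varepsilon)n$ for at least half of the sign vectors $a$.

A tree that merges the two scenarios of stage $n+i$ replaces $b_i$ by zero, which makes (A.6) vanish. A tree that keeps both scenarios in $s$ stages thus has $2^s$ scenarios and bound $s$ at every $\chi(a)$. The yards are large enough that feasibility inequalities have no effect. If some tree has $s>(1-2\varepsilon)n$, the claim follows from $H_2(2\varepsilon)\ge2\varepsilon$.

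Otherwise, the cuts must exceed $(1-2\varepsilon)n$ on half of the sign vectors. Write a cut as $c_0+c^\top x$, and choose signs $\sigma_i$ with $\sigma_ic_i=|c_i|$. Given $a$, obtain $x$ by setting to zero the coordinates where $a_i\neq\sigma_i$. Then

$$
c_0+c^\top a\le c_0+c^\top x\le\|x\|_1=n-|\{i:a_i\ne\sigma_i\}| .
$$

The cut can exceed $(1-2\varepsilon)n$ only on a Hamming ball of radius $2\varepsilon n$, which has at most $2^{H_2(2\varepsilon)n}$ points. Hence $N_c\ge\frac12\,2^{(1-H_2(2\varepsilon))n}$, which proves (i).

*Part (ii).* Let $Y_t$ and $Z_t$ be the cumulative demand and cumulative arrivals through period $t$. Each $Y_t$ takes at most two values and depends only on the scenario of its own stage. Let $I_p$ be the set of periods after stage $p$ that belong to a stage $n+i$ with $1\le i\le p$.

For $t\in I_p$, the quantity $Z_t$ is an affine function of the state after stage $p$. It is the customer's net inventory, plus $5(p-n)^+$, plus the cargo due by period $t$. Define

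$$
\Psi_p=(n-p)^++2\sum_{t\in I_p}\mathbb E\,(Y_t-Z_t)^+ .
$$

There are at most $6n$ positive parts. Each needs one auxiliary variable and two inequalities, and one more inequality bounds $\eta$. The size is at most $12n+1$.

For $p\le n$, passing from $\Psi_{p-1}$ to $\Psi_p$ lowers the constant by $1$ and adds the terms of stage $n+p$. These terms sum to at least $1$, because cumulative shipments cannot exceed cumulative supply and (A.6) has mean $1$ at $x_p=a_p$. For $p>n$, the terms removed are at most the expected backlog cost of stage $p$, and the other terms are unchanged. Thus (1) holds. Finally, $\Psi_{2n}=0$ and $\Psi_0=n=\mathrm{OPT}$. □
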